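\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathcal{E}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Hadamard--L\'evy Theorems One Covector at a Time:\\ Acyclic Fibres and Wild Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be a $C^2$ map from a Hilbert space to $\R^n$. The Hadamard--L\'evy condition bounds $\|\dd F^*z\|$ from below, uniformly in the unit covector $z$, and makes $F$ a trivial fibre bundle. We ask what remains when the bound depends arbitrarily on $z$. The map is still onto, it lifts every $C^1$ curve, and its fibres have the integral homology of a point. Conversely, for $n\ge2$, every finite acyclic complex is homotopy equivalent to a fibre of such a map. The smooth maps $\R^{n+m}\to\R^n$ of this kind are all fibre bundles if and only if $n=1$ or $m\le2$. Singularities of any corank can be allowed if, where the first-order bound fails, $z^*\dd^2F$ satisfies a similar bound on a subspace of dimension $k\ge n$. The regular part of each fibre is then nonempty and has no reduced homology below degree $k-n$. As an application, every quadratic submersion between Euclidean spaces is onto and has acyclic fibres.
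\end{abstract}

\section{Introduction}\label{S1}

The usual way to prove that a nonlinear map is onto is to bound its differential from below and lift paths. Let $X$ be a real Hilbert space and $F:X\to\R^n$ a $C^2$ map. As in the work of Chitour, Ji and Tr\'elat \cite{cjt}, we call
\[
\phi_z(u):=\dd F|_u^*z\quad(z\in\R^n),\qquad G(u):=\dd F|_u\dd F|_u^*
\]
the \emph{switching functions} and the \emph{Gramian} of $F$. The continuation method lifts a curve $\gamma$ in $\R^n$ by solving the \emph{path-lifting equation} (PLE)
\begin{equation}\label{ple}
\dot u(s)=\dd F|_{u(s)}^*G(u(s))^{-1}\dot\gamma(s).
\end{equation}
By a \emph{Hadamard function} we mean a continuous non-decreasing function $\beta:[0,\infty)\to(0,\infty)$ with $\int_0^\infty\dd s/\beta(s)=\infty$. The theorem of Hadamard and L\'evy \cite{ha,le} has the following well-known form for submersions; see \cite{ee,ra} and the survey \cite{gu}.

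\begin{theorem}[Hadamard--L\'evy]\label{hl}
Suppose that there is a Hadamard function $\beta$ such that
\begin{equation}\label{unif}
\|\phi_z(u)\|\ge 1/\beta(\|u\|)\qquad\text{for all }u\in X,\ z\in S^{n-1}.
\end{equation}
Then the solutions of \eqref{ple} along $C^1$ curves are global, and $F$ is a trivial fibre bundle over $\R^n$ with contractible fibres.
\end{theorem}

In \cite{cjt}, condition \eqref{unif} is replaced by bounds on $z^*\dd^2F$, which allow the lift to end at a singularity of corank one. Those hypotheses have the same shape as \eqref{unif}: there is one inequality for each unit covector $z$, with constants independent of $z$. For fixed $z$ the inequality concerns a single real function, since $\phi_z$ is the gradient of $f_z:=\langle z,F\rangle$. This suggests the following question.

\begin{quote}
\emph{If each function $f_z$ satisfies a Hadamard--L\'evy condition of its own, with no uniformity in $z$, is $F$ onto? Does it lift curves? Is it a fibration?}
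\end{quote}

Compactness of the sphere does not restore uniformity. For the map $F(u)=(u_1,u_2-u_1^2,u_3-u_2^2)$, the norm $\|\phi_z\|$ is at least the modulus of the last nonzero coordinate of $z$. However, $\|\dd F^{-1}\|\ge4|u_1u_2|$, so \eqref{unif} fails. The finite dimension of the target is essential to the question: the map $(u_j)\mapsto(u_j/j)$ of $\ell^2$ has constant nonzero switching functions and is not onto.

For local diffeomorphisms of $\R^n$ the answer is known. Nollet and Xavier \cite{nx} proved by degree theory that such a map is bijective if $\inf_u\|\phi_z(u)\|>0$ for each $z\neq 0$, in some complete Riemannian metric. Balreira \cite{ba} showed that it suffices for the preimage of every affine hyperplane to be nonempty and acyclic, so that the metric may also depend on $z$. These are the closest earlier results. We know of no counterpart for fibres of positive dimension or for maps with singularities, which are the cases met in motion planning.

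We show that in these cases the conclusions of Theorem \ref{hl} separate. Surjectivity and the lifting of curves survive, and the fibres are acyclic. Contractibility of the fibres, the fibration property and the completeness of the PLE can all fail, exactly when $n\ge2$ and the fibres have dimension at least three. The complement of any arc in a sphere of dimension at least three, however wild the arc, can be a fibre. The positive results have a second-order version, which lifts curves through critical values of any corank.

Several ideas in the proofs are borrowed. Studying the complement of a fibre through the preimages of half-spaces is Agrachev's method for homogeneous quadratic maps; see \cite{al}. Our second-order hypothesis is a global relative of the index condition for local openness \cite[Chapter 20]{as}, and our deformation lemma is modelled on Morse index estimates for minimax levels \cite{ls}. The examples use Klee's trick \cite{kl} for unknotting an arc with one extra dimension. The new point there is to perform this trick infinitely often while keeping every switching function away from zero.

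Section \ref{S2} states the theorems and reduces path lifting to the connectedness of fibres. Section \ref{S3} contains the connectivity estimates, and Section \ref{S4} proves the theorems. Section \ref{S5} applies them to quadratic maps and to motion planning.

\section{Main Results}\label{S2}

\subsection{Notations and main theorems}

The space $X$ may have finite or infinite dimension. We write $z^*\dd^2F|_u$ for the Hessian of $f_z$ at $u$, and set
\[
\tilde S:=\{u\in X\mid\det G(u)=0\},\qquad E_y:=F^{-1}(y)\setminus\tilde S .
\]
Thus $\tilde S$ is the singular set and $E_y$ is the regular part of the fibre over $y$. Homology is singular homology with integer coefficients. A space is \emph{acyclic} if it has the homology of a point. Smooth means $C^\infty$.

Our first hypothesis is \eqref{unif} with the quantifiers exchanged.
\begin{enumerate}
\item[\bf(H)] For every $z\in S^{n-1}$ there is a Hadamard function $\beta_z$ such that $\|\phi_z(u)\|\ge1/\beta_z(\|u\|)$ for all $u\in X$.
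\end{enumerate}

\begin{theorem}\label{tA}
Let $F:X\to\R^n$ be a $C^2$ map satisfying {\rm(H)}. Then $F$ is surjective and all its fibres are acyclic. Every $C^1$ curve $\gamma:[0,1]\to\R^n$ has a $C^1$ lift with arbitrarily prescribed endpoints in $F^{-1}(\gamma(0))$ and $F^{-1}(\gamma(1))$.
\end{theorem}

To admit singularities, we let the second differential take over where the first is too small. Let $k\ge1$ be an integer.
\begin{enumerate}
\item[\bf(H$_k$)] For every $z\in S^{n-1}$ and $L>0$ there are a Hadamard function $\beta$ and a radius $r\in(0,1]$, both depending on $z$ and $L$, such that each $u$ with $|f_z(u)|\le L$ satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $\|\phi_z(u)\|\ge1/\beta(\|u\|)$;
\item[(b)] there is a $k$-dimensional subspace $V\subset X$, which may depend on $u$, such that
\[
z^*\dd^2F|_w(v,v)\ge\frac{\|v\|^2}{\beta(\|u\|)}\qquad\text{for all } v\in V,\ \|w-u\|\le r .
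\]
\end{enumerate}
\end{enumerate}
Condition (H) implies (H$_k$) for every $k$. No upper bound on $\dd^2F$ and no gap in the spectrum of $G$ is required.

\begin{theorem}\label{tB}
Let $F:X\to\R^n$ be a $C^2$ map satisfying {\rm(H$_k$)} for some $k\ge n$. Then for every $y\in\R^n$, critical or not,
\[
E_y\neq\emptyset\qquad\text{and}\qquad\tilde H_i(E_y)=0\quad\text{for }0\le i<k-n .
\]
If $k>n$, every $C^1$ curve $\gamma:[0,1]\to\R^n$ has a $C^1$ lift in $X\setminus\tilde S$ with arbitrarily prescribed endpoints in $E_{\gamma(0)}$ and $E_{\gamma(1)}$.
\end{theorem}

\begin{remark}
Condition (H$_k$) holds if each $f_z$ satisfies the Palais--Smale condition and has positive index at least $k$ at each critical point. Indeed, the critical points with $|f_z|\le L$ then form a compact set. With a constant $\beta$, (b) holds on a neighbourhood of this set and (a) holds on the rest of $\{|f_z|\le L\}$.
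\end{remark}

\begin{remark}
The range of degrees cannot be enlarged in general. The map $F(a,b)=(|a|^2-|b|^2,2\langle a,b\rangle)$ from $\R^k\times\R^k$ to $\R^2$ satisfies (H$_k$), and $E_0$ is homotopy equivalent to the manifold of orthonormal $2$-frames in $\R^k$. This manifold is empty for $k=1$, disconnected for $k=2$, and has $H_{k-2}\ne0$ for $k\ge3$.
\end{remark}

The next theorem shows that homology cannot be replaced by homotopy, even when all the functions $\beta_z$ are constant. An \emph{arc} is a homeomorphic image of $[0,1]$.

\begin{theorem}\label{tC}
Let $n\ge2$, $m\ge3$, and let $A\subset S^m$ be any arc. There is a smooth submersion $F:\R^{n+m}\to\R^n$ with the following properties.
\begin{enumerate}
\item[\rm(i)] For each $z\in S^{n-1}$, one has $\|\phi_z\|\ge1$ outside a compact set depending on $z$. In particular $\inf_u\|\phi_z(u)\|>0$.
\item[\rm(ii)] At every point, at most one eigenvalue of $G$, counted with multiplicity, is less than $1$.
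\item[\rm(iii)] The fibre $F^{-1}(0)$ is diffeomorphic to $S^m\setminus A$, and all other fibres are diffeomorphic to $\R^m$.
\end{enumerate}
\end{theorem}

Property (ii) is the spectral Assumption (A) of \cite{cjt}. Theorems \ref{tA} and \ref{tC} together give two exact statements.

\begin{corollary}\label{cD}
\begin{enumerate}
\item[\rm(i)] Let $n\ge2$. A finite CW complex is homotopy equivalent to a fibre of some $C^2$ map to $\R^n$ satisfying {\rm(H)} if and only if it is acyclic.
\item[\rm(ii)] If $n=1$ or $0\le m\le2$, every smooth map $\R^{n+m}\to\R^n$ satisfying {\rm(H)} is a trivial fibre bundle. If $n\ge2$ and $m\ge3$, there is such a map which is not a Serre fibration. Its PLE has a non-global solution along a straight segment, whichever smooth Riemannian metric on $\R^{n+m}$ is used to define the adjoint.
\end{enumerate}
\end{corollary}

So the lifts in Theorems \ref{tA} and \ref{tB} cannot always be obtained from the PLE. In this respect our conclusions differ from those of \cite{cjt}, where the lift is the solution of the PLE.

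\subsection{Brief outlines of the proofs}

The continuation method lifts curves first and deduces the topology of the fibres. We argue in the opposite order, using the following elementary fact.

\begin{lemma}\label{lift}
If every $E_y$ is nonempty and path-connected, then every $C^1$ curve $\gamma:[0,1]\to\R^n$ has a $C^1$ lift in $X\setminus\tilde S$ with prescribed endpoints in $E_{\gamma(0)}$ and $E_{\gamma(1)}$.
\end{lemma}

\begin{proof}
Extend $\gamma$ to a $C^1$ curve on $\R$. All lifts below are $C^1$ and lie in $X\setminus\tilde S$. By the implicit function theorem, a local lift passes through each point of each $E_{\gamma(s)}$.

Let $\Gamma_0,\Gamma_1$ be two lifts defined near $s_0$. Join $\Gamma_0(s_0)$ to $\Gamma_1(s_0)$ by a $C^1$ path $c:[0,1]\to E_{\gamma(s_0)}$, and put
\[
b(s,t)=c(t)+(1-t)\big(\Gamma_0(s)-c(0)\big)+t\big(\Gamma_1(s)-c(1)\big).
\]
The matrices $G(c(t))$ are invertible. Hence, for $s$ near $s_0$ and all $t\in[0,1]$, the equation
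\[
F\big(b(s,t)+\phi_\zeta(c(t))\big)=\gamma(s)
\]
has a unique small solution $\zeta(s,t)\in\R^n$. It is $C^1$ and vanishes for $t=0,1$. Substituting for $t$ a smooth step function of $s$, we obtain a lift which passes from $\Gamma_0$ to $\Gamma_1$ during any chosen interval close enough to $s_0$.

Now cover $[0,1]$ by the domains of finitely many local lifts and switch from each to the next. Two further switches, just after $0$ and just before $1$, give the prescribed endpoints.
\end{proof}

A space is \emph{$j$-connected} if its maps from $S^{d-1}$ extend over the closed ball $D^d$ for $0\le d\le j+1$; so $(-1)$-connected means nonempty. A map is $j$-connected if its homotopy fibres are $(j-1)$-connected. It then induces isomorphisms on $\tilde H_i$ for $i<j$ and a surjection for $i=j$. The rest of the argument has three steps:
\begin{enumerate}
\item for one $z$ at a time, show that the sets $\{f_z>c\}$ are $(k-2)$-connected, a conclusion in which $\beta$ and $r$ no longer appear;
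\item assemble these sets to compare $X\setminus F^{-1}(y)$ with $S^{n-1}$, and recover the homology of $E_y$ from the Thom isomorphism;
\item for Theorem \ref{tC}, push a wild set out to infinity by a sequence of diffeomorphisms, each of which spoils the bound on $\phi_z$ only for $z$ in a small set, these sets being pairwise disjoint.
\end{enumerate}

\section{Deformations and Connectivity Estimates}\label{S3}

Throughout this section $F$ is $C^2$ and satisfies (H$_k$).

\begin{lemma}\label{step}
Fix $z\in S^{n-1}$ and $L>0$, let $\beta,r$ be given by {\rm(H$_k$)}, and write $f=f_z$. Let $0\le d<k$, and let $h:D^d\to X$ be continuous with $\|h\|\le R$ and $f\circ h\ge-L$. For every $\eps>0$ there is a homotopy $(h_t)_{t\in[0,1]}$ starting at $h$ such that $\|h_t-h\|\le r$ and $f\circ h_t\ge f\circ h-\eps$ for all $t$, and
\begin{equation}\label{gain}
f\circ h_1\ge\min\Big(L,\ f\circ h+\frac{r^2}{8k\,\beta(R+r)}\Big)-\eps .
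\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=1/\beta(R+r)$. Let $\mathcal B$ be the set of points $u$ for which there is a $k$-dimensional subspace $V$ with $\dd^2f|_w(v,v)\ge\mu\|v\|^2$ for all $v\in V$ and $\|w-u\|\le r$.

\emph{First-order move.} The vector field $\nabla f/\max(\|\nabla f\|,\mu)$ is locally Lipschitz and has norm at most $1$, so it is complete. Along its flow $f$ is non-decreasing, and grows at rate at least $\mu$ wherever $\|\nabla f\|\ge\mu$. Move $h$ by this flow for time $r/4$, and call the result $g_0$. Consider the compact set
\[
K=\big\{x\in D^d\ \big|\ f(g_0(x))\le\min\big(L,f(h(x))+\mu r/8\big)\big\}.
\]
For $x\in K$ the trajectory stays in $\{|f|\le L,\ \|u\|\le R+r\}$ and gains less than $\mu r/4$. It therefore contains a point where $\|\nabla f\|<\mu$. There (a) fails, so (b) holds. Thus $g_0(x)$ is within distance $r/4$ of a point of $\mathcal B$.

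\emph{Second-order move.} The open sets $\{x\mid\|g_0(x)-u\|<r/2\}$, $u\in\mathcal B$, cover $K$. Triangulate $D^d$ so finely that every closed vertex star meeting $K$ lies in one of them. Let $\chi_1,\dots,\chi_q$ be the barycentric coordinate functions of the vertices of these stars, and let $u_j\in\mathcal B$ and $V_j$ be the corresponding points and subspaces. Then $\sum\chi_j\le1$, with equality on $K$. At most $d+1\le k$ of the $\chi_j$ are nonzero at any point, so
\begin{equation}\label{squares}
\sum_j\chi_j^2\ge1/k\quad\text{on }K .
\end{equation}

Suppose that $g_{j-1}$ has been defined, and let $P_j$ be the orthogonal projection onto $V_j$. Since $d<\dim V_j$, the map $P_j\nabla f\circ g_{j-1}:D^d\to V_j$ is uniformly $\eps$-close to a continuous map without zeros. Normalizing the latter gives a continuous field of unit vectors $e_j:D^d\to V_j$ with $\langle\nabla f\circ g_{j-1},e_j\rangle\ge-\eps$. Set
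\[
g_j=g_{j-1}+\tfrac r2\chi_je_j,
\]
and join $g_{j-1}$ to $g_j$ linearly. These moves have total length at most $r/2$. So, where $\chi_j\neq0$, the $j$-th segment lies within distance $r$ of $u_j$, and Taylor's formula gives
\[
f\big(g_{j-1}+t\tfrac r2\chi_je_j\big)\ge f(g_{j-1})-\eps\chi_j+\tfrac18\mu r^2t^2\chi_j^2,\qquad t\in[0,1].
\]
Summing over $j$, we see that $f$ never falls more than $\eps$ below $f\circ g_0$. Let $(h_t)$ be the concatenation of all the moves, so that $h_1=g_q$. On $K$, inequality \eqref{gain} follows from \eqref{squares}. Off $K$ it follows from the definition of $K$, because $r\ge r^2/k$.
\end{proof}

\begin{proposition}\label{super}
For all $z\in S^{n-1}$ and $c\in\R$, the set $\{f_z>c\}$ is $(k-2)$-connected.
\end{proposition}

\begin{proof}
Let $f=f_z$ and $0\le d<k$. Extend a given map $S^{d-1}\to\{f>c\}$ to a map $h:D^d\to X$. Choose $\eps\in(0,1)$ with $f\circ h>c+\eps$ on $S^{d-1}$, and set $R=\max\|h\|$ and $L=|c|+1+\max|f\circ h|$.

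Apply Lemma \ref{step} repeatedly, with radius $R+(j-1)r$ and error $2^{-j}\eps$ at the $j$-th step. The total loss is less than $\eps$. Hence the condition $f\ge-L$ persists, and the boundary sphere stays in $\{f>c\}$. After $J$ steps, $f$ is at least
\[
\min\Big(L,\ \min f\circ h+\frac{r^2}{8k}\sum_{j=1}^J\frac1{\beta(R+jr)}\Big)-\eps
\]
on the whole disc. The series diverges because $\beta$ is a Hadamard function. For large $J$ the bound is $L-\eps>c$, so the given map extends over $D^d$ within $\{f>c\}$.
\end{proof}

To let $z$ vary, we use a result of Galatius and Randal-Williams \cite[Proposition 2.6]{grw}, which extends a lemma of Weiss: \emph{a Serre microfibration with $j$-connected fibres is a $(j+1)$-connected map.} We need it only for the restriction of a projection $X\times B\to B$ to an open subset, which is a Serre microfibration \cite[Section 2.2]{grw}. The case $j=-1$ is trivial.

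\begin{proposition}\label{compl}
For every $y\in\R^n$, the map
\[
\nu:X\setminus F^{-1}(y)\to S^{n-1},\qquad\nu(u)=\frac{F(u)-y}{|F(u)-y|},
\]
is $(k-1)$-connected.
\end{proposition}

\begin{proof}
The set $W=\{(u,z)\mid f_z(u)>\langle z,y\rangle\}$ is open in $X\times S^{n-1}$. By Proposition \ref{super}, its projection to $S^{n-1}$ has $(k-2)$-connected fibres, so this projection is $(k-1)$-connected. A pair $(u,z)$ lies in $W$ exactly when $F(u)\neq y$ and $z$ belongs to the open hemisphere centred at $\nu(u)$. Moving $z$ along a great circle to $\nu(u)$ is a deformation retraction of $W$ onto the graph of $\nu$. On the graph the projection is $\nu$.
\end{proof}

Finally, singular points can be deleted from $X$ without creating homology in the degrees that matter.

\begin{lemma}\label{genpos}
If $k\ge n$ and $Z\subset\tilde S$ is closed, then $X\setminus Z$ is $(k-1)$-connected.
\end{lemma}

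\begin{proof}
Since $X$ is contractible and $Z$ is closed, it suffices to approximate any continuous map $h:D^d\to X$, $0\le d\le k$, uniformly by maps missing $\tilde S$. We may assume that $h$ is the restriction of a smooth map on $\R^d$. The set
\[
\Sigma=\{(x,z)\in D^d\times S^{n-1}\mid\phi_z(h(x))=0\}
\]
is compact, and we may assume that it is nonempty. At a point of $\Sigma$, alternative (b) holds for both $z$ and $-z$. So $z^*\dd^2F|_{h(x)}$ is positive definite on one $k$-dimensional subspace and negative definite on another. It is therefore nondegenerate on their sum, which has dimension $2k$.

By compactness, there are finitely many open sets $O_j\subset\R^d\times S^{n-1}$ covering $\Sigma$, subspaces $V_j$ of dimension $2k$, and $\delta>0$ with the following two properties for all $\|v\|<\delta$. The form $z^*\dd^2F|_{h(x)+v}$ is nondegenerate on $V_j$ when $(x,z)\in O_j$. Every zero $(x,z)\in D^d\times S^{n-1}$ of $\phi_z(h(x)+v)$ lies in some $O_j$.

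Let $Y=\sum_jV_j$, and let $P_j$ be the orthogonal projection onto $V_j$. The $C^1$ map
\[
O_j\times\{v\in Y\mid\|v\|<\delta\}\to V_j,\qquad(x,z,v)\mapsto P_j\phi_z(h(x)+v),
\]
is a submersion. Its zero set is a $C^1$ manifold of dimension
\[
d+n-1+\dim Y-2k<\dim Y,
\]
so its projection to $Y$ has measure zero. Hence $h+v$ misses $\tilde S$ for almost every small $v\in Y$.
\end{proof}

\section{Proof of the Main Theorems}\label{S4}

\subsection{Proof of Theorems \ref{tA} and \ref{tB}}

Assume (H$_k$) with $k\ge n$, fix $y$, and put
\[
X'=X\setminus\big(\tilde S\cap F^{-1}(y)\big),\qquad U=X\setminus F^{-1}(y)=X'\setminus E_y .
\]
The set $E_y$ is a closed, possibly empty, $C^2$ submanifold of codimension $n$ in $X'$. Near $E_y\times\{0\}$, the map $(u,\zeta)\mapsto u+\phi_\zeta(u)$ on $E_y\times\R^n$ parametrizes a trivial tubular neighbourhood of it. Excision and the K\"unneth formula give $H_{i+n}(X',U)\cong H_i(E_y)$. The exact sequence of the pair becomes
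\[
\tilde H_{i+n}(X')\to H_i(E_y)\to\tilde H_{i+n-1}(U)\to\tilde H_{i+n-1}(X'),
\]
and $\tilde H_j(X')=0$ for $j\le k-1$ by Lemma \ref{genpos}.

Take $i=0$. Since $n-1\le k-1$, the group $H_0(E_y)$ maps onto $\tilde H_{n-1}(U)$. By Proposition \ref{compl}, the latter maps onto $\tilde H_{n-1}(S^{n-1})=\Z$. Hence $E_y\ne\emptyset$.

If $0\le i<k-n$, both ends of the sequence vanish and $i+n-1\le k-2$. Proposition \ref{compl} then gives
\[
H_i(E_y)\cong\tilde H_{i+n-1}(U)\cong\tilde H_{i+n-1}(S^{n-1}),
\]
which is $\Z$ for $i=0$ and zero for $i>0$. For $k>n$ all the sets $E_y$ are therefore path-connected, and Lemma \ref{lift} completes the proof of Theorem \ref{tB}.

Under (H) the singular set is empty and (H$_k$) holds for all $k$. This gives Theorem \ref{tA}.\qed

\subsection{Proof of Theorem \ref{tC}}

Write $S^m=\R^m\cup\{\infty\}$ with $\infty\notin A$. After a translation, the coordinate $x_1$ attains its maximum on $A$ at the origin. Let $\ell$ be the closed positive $x_1$-axis and put $P=A\cup\ell$. Note that $A\cap\ell=\{0\}$.

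The manifold $\R^m\setminus P$ is obtained from $S^m\setminus A$ by deleting the smooth properly embedded ray $(\ell\setminus\{0\})\cup\{\infty\}$. This does not change the diffeomorphism type. Indeed, the ray is $[0,\infty)\times\{0\}$ in a closed tube $[-1,\infty)\times D^{m-1}$. A diffeomorphism from its complement onto the tube is
\[
(t,w)\mapsto\Big(t+\int_{-1}^t\eta(s,w)\,\dd s,\ w\Big),
\]
where $\eta\ge0$ is smooth off the ray, vanishes near the boundary of the tube, and satisfies $\int_{-1}^0\eta(s,0)\,\dd s=\infty$.

On $\R^n\times\R^m$ let $\pi(y,x)=y$, and set
\[
\hat P=\{0\}\times P,\qquad M=(\R^n\times\R^m)\setminus\hat P .
\]
The submersion $\pi|_M$ has the fibres required in (iii). We shall obtain $F$ by composing it with a diffeomorphism $\R^{n+m}\to M$. The first lemma pushes $\hat P$ far away while changing $\pi$ in a single direction.

\begin{lemma}\label{push}
Let $O$ be an open neighbourhood of $\hat P$, and let $L>0$, $\eps>0$, $e\in S^{n-1}$. There is a diffeomorphism $\Theta$ of $\R^n\times\R^m$, with compact support in $O$, such that $\Theta^{-1}(\hat P)\subset\{x_1>L\}$ and
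\begin{equation}\label{cone}
\big|\nabla_y\langle z,\pi\circ\Theta\rangle\big|\ge\operatorname{dist}(z,\R e)-\eps\qquad\text{everywhere, for all }z\in S^{n-1}.
\end{equation}
\end{lemma}

\begin{proof}
Choose a bounded open set $U\subset\R^m$ containing $P\cap\{x_1\le L+1\}$, with $\{0\}\times\overline U\subset O$.

\emph{Step 1: Klee's trick.} We construct a smooth isotopy $(\theta_\tau)_{\tau\in[0,1]}$ of $\R\times\R^m$, supported in a compact subset of $\R\times U$, such that
\begin{equation}\label{klee}
\theta_0=\mathrm{id},\qquad\theta_1(\{0\}\times P)\subset\{x_1>L\}.
\end{equation}

Take $\chi\in C_c^\infty(U)$ with $\chi\ge0$ and $\chi=1$ on $\ell\cap\{x_1\le L+1\}$. Let $g_\tau$ be the flow of $(L+1)\chi\,\partial_{x_1}$. Then $\Delta:=g_1^{-1}(\{x_1>L\})$ is an open neighbourhood of $\ell$. Choose $\rho>0$ such that $\{|x|\le\rho\}\subset\Delta$ and the closed $3\rho$-neighbourhood of $A$ lies in $U$.

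Let $p:J\to A$ be a homeomorphism from a compact interval $J\ni0$, with $p(0)=0$. Choose a smooth curve $q:\R\to\R^m$ in the $\rho$-neighbourhood of $A$, with $q(0)=0$ and $|q-p|<\rho$ on $J$. Let $\chi_0$ be a smooth function equal to $1$ on $\{|x|\le\rho\}$ and supported in $\{|x|\le2\rho\}$. The time-dependent field $\chi_0(x-q(s))\dot q(s)$ generates diffeomorphisms $h_s$ with $h_0=\mathrm{id}$, all supported in one compact subset of $U$. They satisfy $h_s(x)=x+q(s)$ for $|x|\le\rho$.

Let $b:P\to\R$ be the continuous function equal to $p^{-1}$ on $A$ and to $0$ on $\ell$. Since $h_s^{-1}(p(s))=p(s)-q(s)$, we have
\begin{equation}\label{height}
h_{b(x)}^{-1}(x)\in\Delta\qquad\text{for all }x\in P.
\end{equation}
By Tietze's theorem and a cutoff, $b$ extends to a continuous function on $\R^m$ with compact support in $U$. Replace it by a uniformly close function in $C_c^\infty(U)$, still denoted by $b$. Property \eqref{height} is preserved, because $\Delta$ is open, $P\cap\overline U$ is compact, and nothing changes outside $U$.

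Take $\omega\in C_c^\infty(\R)$ with $\omega(s)=1$ for $|s|\le\max|b|$. Let $\theta^1_\tau$ be the flow of $b(x)\omega(s)\partial_s$, and put
\[
\theta^2_\tau(s,x)=\big(s,h^{-1}_{\tau s\omega(s)}(x)\big),\qquad
\theta^3_\tau(s,x)=\big(s,g_{\tau\omega(s)}(x)\big).
\]
The isotopy $\theta_\tau=\theta^3_\tau\circ\theta^2_\tau\circ\theta^1_\tau$ has the required support, and
\[
\theta_1(0,x)=\big(b(x),\,g_1(h_{b(x)}^{-1}(x))\big).
\]
So \eqref{klee} follows from \eqref{height}.

\emph{Step 2: flattening.} Write $y=t+se$ with $t\in e^\perp$ and $s\in\R$. Choose a smooth compactly supported function $\tau:e^\perp\to[0,1]$ with $\tau(0)=1$. For $\delta>0$ define
\[
\Theta'(t,s,x)=\big(t,\theta_{\tau(t)}^{-1}(s,x)\big),\qquad
D_\delta(t,s,x)=(\delta t,\delta^2s,x),
\]
and set $\Theta=D_\delta\circ\Theta'\circ D_\delta^{-1}$. By \eqref{klee}, $\Theta^{-1}(\hat P)\subset\{x_1>L\}$. For small $\delta$ the support of $\Theta$ lies in $O$.

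We have $\pi\circ\Theta'=y+\psi e$ for a smooth compactly supported function $\psi$. Hence
\[
\pi\circ\Theta=y+\delta^2\psi(t/\delta,s/\delta^2,x)\,e .
\]
The $t$-gradient of $\langle z,\pi\circ\Theta\rangle$ thus differs from the projection of $z$ onto $e^\perp$ by at most $\delta\max|\nabla_t\psi|$. This gives \eqref{cone} for small $\delta$.
\end{proof}

Since $n\ge2$, we can choose $e_j\in S^{n-1}$ and $\eps_j\in(0,\frac12)$, $j\ge1$, so that the sets
\[
I_j=\{z\in S^{n-1}\mid\operatorname{dist}(z,\R e_j)<2\eps_j\}
\]
are pairwise disjoint.

\begin{lemma}\label{glue}
There are numbers $r_j>0$ with $r_{j+1}\ge r_j+2$ and a diffeomorphism $\Phi:\R^{n+m}\to M$ such that, for every $j\ge1$:
\begin{enumerate}
\item[\rm(1)] on the half-space $H_j=\{x_1\le r_j+1\}$, the map $\Phi$ agrees with a compactly supported diffeomorphism of $\R^{n+m}$;
\item[\rm(2)] on the slab $B_j=\{r_j\le x_1\le r_j+1\}$, it agrees with a diffeomorphism $\Theta_j$ satisfying \eqref{cone} with $e=e_j$ and $\eps=\eps_j$.
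\end{enumerate}
\end{lemma}

\begin{proof}
Write $M=\bigcup_jK_j$ with $K_j$ compact and $K_1=\emptyset$. We construct compactly supported diffeomorphisms $\Phi_j$ such that
\[
K_j\subset\Phi_j(H_j)\subset M,\qquad\Phi_j=\Theta_j\text{ on }B_j,\qquad\Phi_{j+1}=\Phi_j\text{ on }H_j .
\]
Take $r_1=1$, and let $\Phi_1=\Theta_1$ be given by Lemma \ref{push} with $L=2$.

Given $\Phi_j$, the set $C=\Phi_j(H_j)\cup K_{j+1}$ is closed and disjoint from $\hat P$. It lies in $\{x_1\le a\}$ for some $a\ge r_j+1$. Set $r_{j+1}=a+1$, and let $\Theta_{j+1}$ be given by Lemma \ref{push} with $O=\R^{n+m}\setminus C$ and $L=r_{j+1}+1$.

Let $c:\R^{n+m}\to\{x_1<r_{j+1}\}$ be a diffeomorphism equal to the identity on $\{x_1\le a\}$. The map $c\circ\Phi_j\circ c^{-1}$ has compact support in $\{x_1<r_{j+1}\}$, so it extends by the identity to a diffeomorphism $\Phi_j'$ of $\R^{n+m}$. This extension agrees with $\Phi_j$ on $H_j$, fixes $B_{j+1}$ pointwise, and preserves $H_{j+1}$.

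Put $\Phi_{j+1}=\Theta_{j+1}\circ\Phi_j'$. Since $\Theta_{j+1}$ fixes $C$ pointwise, we have $\Phi_{j+1}=\Phi_j$ on $H_j$, and the set $\Phi_{j+1}(H_{j+1})=\Theta_{j+1}(H_{j+1})$ contains $K_{j+1}$. This set misses $\hat P$ by the choice of $L$, which completes the induction.

The map $\Phi$ equal to $\Phi_j$ on each $H_j$ is an injective local diffeomorphism with image $M$.
\end{proof}

It remains to rescale the submersion $F_0=\pi\circ\Phi$. On $H_j$ it equals $\pi$ outside a compact set, so there is $c_j>0$ with
\begin{equation}\label{cj}
|\nabla\langle z,F_0\rangle|\ge c_j\quad\text{on }H_j,\ \text{for all }z\in S^{n-1}.
\end{equation}
Choose an increasing sequence $\Lambda_j\ge\max(1/c_j,1/\eps_j)$. Let $\Lambda:\R\to\R$ be smooth and non-decreasing, equal to $\Lambda_1$ on $(-\infty,r_1]$ and to $\Lambda_{j+1}$ on $[r_j+1,r_{j+1}]$.

Choose a smooth function $\sigma:\R\to\R$ with $\sigma'>0$, such that $\sigma'=1/\Lambda$ outside the intervals $(r_j,r_j+1)$ and $\sigma(r_j+1)-\sigma(r_j)\ge1$ for all $j$. Then $\sigma$ is a diffeomorphism of $\R$; let $\varrho$ be its inverse. Write the points of $\R^{n+m}$ as $(x_1,w)$, where $w=(y,x_2,\dots,x_m)$, and define
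\[
\Psi(\xi,w)=\big(\varrho(\xi),\,\Lambda(\varrho(\xi))\,w\big),\qquad F=F_0\circ\Psi .
\]
As $\Psi$ is a diffeomorphism, $F$ is a submersion satisfying (iii). We estimate its switching functions at a point $u$.

If $\Psi(u)$ lies in no slab, let $j$ be the least index with $\Psi(u)\in H_j$. Then $\dd\Psi|_u=\Lambda_j\,\mathrm{Id}$, and \eqref{cj} gives $\|\phi_z(u)\|\ge1$ for all unit $z$.

If $\Psi(u)\in B_j$, differentiation in $y$ alone gives
\begin{equation}\label{slab}
\|\phi_z(u)\|\ge\Lambda_j\,\big|\nabla_y\langle z,F_0\rangle(\Psi(u))\big| .
\end{equation}
For $z\notin I_j$, the right side is at least $\Lambda_j\eps_j\ge1$ by \eqref{cone}. This applies to all unit vectors of the hyperplane $e_j^\perp$, so (ii) follows from the minimax formula for eigenvalues. For $z\in I_j$, the right side of \eqref{slab} equals $\Lambda_j\ge1$ when $\Psi(u)$ lies outside a compact subset of $B_j$, because $F_0=\pi$ there. Each $z$ belongs to at most one $I_j$, and (i) follows.\qed

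\subsection{Proof of Corollary \ref{cD}}

(i) Necessity is Theorem \ref{tA}. For sufficiency, we may assume that the finite acyclic complex $K$ is simplicial. Embed it piecewise linearly in $S^m$ with $m\ge2\dim K+5$, and let $N$ be a regular neighbourhood. The compact manifold $C=S^m\setminus\operatorname{int}N$ is simply connected by general position and acyclic by Alexander duality. Hence it is contractible.

Ancel and Guilbault \cite{ag} proved that \emph{every compact contractible manifold of dimension at least five is homeomorphic to the mapping cylinder of a map from its boundary to an arc.} So there is an arc $A$ in the interior of $C$ with $C\setminus A\cong\partial C\times[0,1)$. Then $S^m\setminus A$ deformation retracts onto $N$, and hence onto $K$. Now apply Theorem \ref{tC}.

(ii) For $n=1$, condition (H) is \eqref{unif}, and Theorem \ref{hl} applies. For $m\le2$, the fibres are acyclic manifolds without boundary of dimension $m$, so they are diffeomorphic to $\R^m$. By a theorem of Meigniez \cite[Corollary 31]{me}, \emph{a smooth surjective submersion whose fibres are all diffeomorphic to $\R^m$ is a locally trivial bundle.} Over $\R^n$ the bundle is trivial.

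For every $m\ge3$ there is an arc in $S^m$ whose complement is not simply connected. This is due to Fox and Artin \cite{fa} for $m=3$ and to Blankinship \cite{bl} in general. For $n\ge2$, Theorem \ref{tC} then gives a map satisfying (H) whose fibres over $0$ and over any $y\ne0$ have different fundamental groups. It is not a Serre fibration. If all solutions of the PLE along the segment $[0,y]$ were global in both directions, they would define a diffeomorphism between these two fibres. This argument applies to any smooth metric.\qed

\section{Applications and Conclusion}\label{S5}

Conditions on one covector at a time can be much easier to check than uniform ones. Let $F$ be a continuous polynomial map of degree at most two. Then $\phi_z(u)=A_zu+b_z$, where $A_z$ is the constant Hessian of $f_z$, and
\[
\inf_u\|\phi_z(u)\|=\operatorname{dist}(b_z,\operatorname{Im}A_z).
\]
So (H$_k$) holds if, for each unit $z$, either $b_z\notin\overline{\operatorname{Im}A_z}$ or $A_z$ is positive definite on a $k$-dimensional subspace. In finite dimension, the first alternative says only that $\phi_z$ has no zero. Thus every quadratic submersion satisfies (H), although the example in Section \ref{S1} shows that it may violate \eqref{unif}.

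\begin{corollary}\label{quad}
Let $F:\R^N\to\R^n$ be a polynomial map of degree at most two whose differential is everywhere surjective. Then $F$ is surjective, its fibres are acyclic, and it lifts every $C^1$ curve with prescribed endpoints. If $N\le n+2$, it is a trivial bundle with fibre $\R^{N-n}$.
\end{corollary}

For $N=n$ this is the classical quadratic case of the Jacobian problem; see Wang \cite{wa}. The degree cannot be raised, since the cubic submersion $x+x^2y$ has a disconnected zero fibre.

For an application to motion planning, consider the system
\begin{equation}\label{sys}
\dot x=g_0(x)+\sum_{i=1}^pu_ig_i(x)+Q(u,u),\qquad x(0)=x^0\in\R^n .
\end{equation}
Here the $g_i$ are smooth vector fields with bounded first derivatives, and $Q:\R^p\times\R^p\to\R^n$ is symmetric and bilinear. For $T>0$, the endpoint map $\E:u\mapsto x(T)$ is defined and smooth on $L^2([0,T],\R^p)$.

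\begin{corollary}
Suppose that for each $z\ne0$ the quadratic form $e\mapsto\langle z,Q(e,e)\rangle$ takes a positive value. Then, for every target, the regular controls steering \eqref{sys} to it in time $T$ form a nonempty acyclic set. Every $C^1$ curve of targets is realized by a $C^1$ curve of regular controls, which may start and end at any regular controls for its two endpoints.
\end{corollary}

\begin{proof}
Fix a unit $z$ and a unit $e\in\R^p$ with $\mu:=\langle z,Q(e,e)\rangle>0$. Fix a control $u$. The trajectories of the controls $w$ with $\|w-u\|\le1$ are uniformly bounded, and all estimates below are uniform in such $w$.

Let $v$ take values in $\R e$ and be supported in $[T-\delta,T]$. The first and second variations $\xi,\zeta$ of the trajectory of $w$ in the direction $v$ vanish until time $T-\delta$. They satisfy
\begin{align*}
\dot\xi&=A\xi+\textstyle\sum_iv_ig_i+2Q(w,v),\\
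\dot\zeta&=A\zeta+B(\xi,\xi)+2\textstyle\sum_iv_i\,\dd g_i(\xi)+2Q(v,v),
\end{align*}
where $A=\dd g_0+\sum w_i\dd g_i$ and $B=\dd^2g_0+\sum w_i\dd^2g_i$. By the Cauchy--Schwarz inequality, $\int_{T-\delta}^T(|A|+|B|)=O(\sqrt\delta)$ and $\int|v|\le\sqrt\delta\,\|v\|$. Gr\"onwall's lemma gives $\xi=O(\|v\|)$ and $\zeta=O(\|v\|^2)$, and then
\[
z^*\dd^2\E|_w(v,v)=\langle z,\zeta(T)\rangle=\big(2\mu+O(\sqrt\delta)\big)\|v\|^2 .
\]
For $\delta$ small, depending on $u$, alternative (b) holds on an infinite-dimensional subspace, with $r=1$ and $\beta\equiv1/\mu$. So Theorem \ref{tB} applies for every $k\ge n$.
\end{proof}

In summary, for a finite-dimensional target the scalar Hadamard--L\'evy conditions determine the homology of the fibres, which is enough to solve equations and to lift curves. They do not determine the fundamental groups of the fibres, and they do not make the PLE complete. We leave two questions open.
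\begin{enumerate}
\item Is every quadratic submersion $\R^N\to\R^n$ a trivial bundle? The maps of Theorem \ref{tC} are not polynomial, and their construction gives no bound on $\dd^2F$.
\item Does (H) imply that $F$ has a continuous right inverse? Lemma \ref{lift} uses only the connectedness of the fibres, whereas the same gluing argument with two parameters would involve their fundamental groups.
\end{enumerate}

\end{document}
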